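\documentclass[12pt]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}[theorem]{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{EXAMPLE}
\newtheorem{corol}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\pre}{\mathtt{pre}}
\newcommand{\nt}{\mathtt{NT}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\mlrf}{M$\Phi$RF}
\newcommand{\while}{\mathtt{while}}
\newcommand{\wdo}{\mathtt{do}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{Maximal Recurrent Sets of Linear-Constraint Loops and the Undecidability of their Finite Determination}
\author{Claude}
\date{Autonomous unpublished manuscript}

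\begin{document}
\maketitle

\begin{abstract}
Recurrent sets of a single-path linear-constraint loop are commonly sought by iterating a polyhedral operator until two iterates coincide. The backward iteration for the set of nonterminating states is of this kind. So is the algorithm of Ben-Amram, Dom\'enech and Genaim, which returns a multiphase-linear ranking function or a recurrent set. We prove that it is undecidable whether these iterations stop, over the reals and over the rationals, although termination of the loop itself is decidable. This holds with nine and ten variables respectively, of which only one is updated nondeterministically. It is also undecidable whether the nonterminating states, or the transitive closure, of a bounded loop have a description in linear or in polynomial real arithmetic. The same construction settles the corresponding question in control theory. For every fixed controllable rational single-input linear system of dimension at least ten, with input in $[-1,1]$, it is undecidable whether the maximal controlled invariant subset of a given polytope is finitely determined, even when the origin is interior to the polytope. In contrast, for loops with a deterministic affine update we give a procedure that decides, in any dimension, whether each of the two iterations stops.
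\end{abstract}

\section{Introduction}
\label{sec:intro}

When a loop does not always terminate, one wants to know from which states it can run forever. The standard way to find them is a fixpoint iteration: compute the states that allow one step, then those that allow two steps, and stop when nothing changes. The result, if there is one, is the largest \emph{recurrent set} of the loop, and its complement is the weakest precondition for termination.

We study this method for \emph{single-path linear-constraint loops} (SLC loops) over the reals or the rationals. The transitions of such a loop form a convex polyhedron, and hence every iterate is a polyhedron that we can compute. The iteration need not stop, however. In the loop
\[
\while~(-2\le x\le 2)~\wdo~2x-1\le x'\le 2x+1
\]
the states that allow $k\ge1$ steps are those with $|x|\le 1+2^{1-k}$, and these intervals shrink forever. With the guard $-1\le x\le 1$ the iteration stops at once.

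Ben-Amram, Dom\'enech and Genaim~\cite{BDG} found a second iteration, which connects recurrent sets to \emph{multiphase-linear ranking functions} (\mlrf s). It repeatedly discards the transitions on which some nonnegative affine function decreases. It reaches the empty set exactly when the loop has a \mlrf, and if it stops at a nonempty set then that set is recurrent. They gave loops on which it diverges, asked whether it stops on the nonterminating members of certain classes, and proposed a sufficient condition for stopping: equality of two consecutive powers of a cone associated with the loop.

Much has been settled since. Termination of real and rational SLC loops is decidable~\cite{KOW,ZZG}. Existence of a \mlrf, and existence of a constant bound on the length of runs, are decidable as well~\cite{ZZG}. We can therefore tell in advance whether either iteration will reach the empty set. This paper is about the other way of stopping.

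The same question has a longer history in control theory. For a linear system with polytopic constraints on states and inputs, the backward iteration is the classical algorithm for the \emph{maximal controlled invariant set}~\cite{Bertsekas,GutmanCwikel,Blanchini}. When it stops, the set is called \emph{finitely determined}. Sufficient conditions are known, but to our knowledge the decidability of this property has remained open.

We prove that all these questions are undecidable. Given a Turing machine, we construct a bounded SLC loop with nine variables. The loop shifts its variables by one place and chooses a new last value, and the origin is a fixed point. If the machine halts from every configuration, then the powers of the transition relation are eventually constant. Otherwise neither the set of nonterminating states nor the transitive closure is semialgebraic (Theorem~\ref{thm:main}). Because the two alternatives are so far apart, the following problems are all undecidable:
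\begin{itemize}
\item whether the backward iteration stops, and whether two consecutive powers of the loop are equal (Theorem~\ref{thm:pre});
\item whether the weakest precondition for termination, or the transitive closure, has an exact description in linear or in polynomial real arithmetic, regardless of the method used to look for it (Theorem~\ref{thm:pre});
\item whether the algorithm of~\cite{BDG} stops, for loops with ten variables (Theorem~\ref{thm:F});
\item whether a maximal controlled invariant set is finitely determined, and whether it is a polytope, for any fixed controllable rational single-input system of dimension at least ten (Theorem~\ref{thm:control}).
\end{itemize}
None of these problems involves an initial state, integer variables or branching. The one nondeterministic variable is necessary for the results on stopping: for loops with an affine update we show that it is decidable whether each iteration stops (Theorem~\ref{thm:affine}).

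The obstacle to undecidability is convexity. A machine is easily simulated by a loop with several paths, but the convex hull of these paths has spurious runs that mix them. We keep the spurious runs and make them harmless. Any mixing earns a small tolerance, which can grow geometrically until the constraints of the simulation disappear. If the machine always halts, every infinite run can be diverted in this way, and compactness makes the iteration stop. On the other hand, a state may record its entire future choice of paths as a point on a parabola, and we show that such a state cannot afford any mixing. An infinite computation of the machine then leaves a Cantor set on the boundary of the largest recurrent set.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:construction} gives the construction, and Section~\ref{sec:consequences} derives the undecidability results from it. Section~\ref{sec:affine} treats affine updates. Section~\ref{sec:conc} concludes and discusses related work.

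\section{Preliminaries}
\label{sec:prelim}

This section recalls the classes of sets, the loops, and the two iterations that we study.

\subsection{Polyhedra and Semialgebraic Sets}

A \emph{polyhedron} is the set of real solutions of finitely many non-strict linear inequalities, and a \emph{polytope} is a bounded polyhedron. Polyhedra given as input have rational coefficients. For a polyhedron $S$, let $S^{\#}$ be the cone of affine functions that are nonnegative on $S$. If $S\ne\emptyset$ is specified by $g_1\ge0,\dots,g_m\ge0$, then by Farkas' lemma $S^{\#}$ is generated by $g_1,\dots,g_m$ and the constant $1$~\cite{Schrijver}. We write $\|\cdot\|$ for the maximum norm.

A set is \emph{semialgebraic} if it is defined by a Boolean combination of polynomial inequalities, and \emph{semilinear} if these can be taken linear. We use the following standard facts~\cite{BCR}. Projections, closures and interiors of semialgebraic sets are semialgebraic. A semialgebraic subset of $\R$ is a finite union of points and intervals. A semialgebraic set that is dense in an open ball has an interior point in that ball. Finally, first-order sentences about the real field with real algebraic constants are decidable.

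\subsection{Single-Path Linear-Constraint Loops}

A SLC loop with $n$ variables is a polyhedron $\Q\subseteq\R^n\times\R^n$, whose points $(\vec x,\vec x')$ are its \emph{transitions}. It is \emph{bounded} if $\Q$ is a polytope. It has an \emph{affine update} if it is specified by $B\vec x\le\vec b\wedge\vec x'=U\vec x+\vec c$. It has \emph{one nondeterministic variable} if its constraints express all coordinates of $\vec x'$ but one as affine functions of $\vec x$.

A \emph{run} is a sequence of states in which every consecutive pair is a transition. We write $\Q^k$ for the $k$-fold composition of $\Q$, and $\Q^+=\bigcup_{k\ge1}\Q^k$ for its transitive closure. The set $\pre^k(\Q)$ consists of the states that start a run with $k$ transitions, so $\pre^0(\Q)=\R^n$. Both $\Q^k$ and $\pre^k(\Q)$ are computable rational polyhedra.

The set of states that start an infinite run is denoted by $\nt(\Q)$. It is the largest \emph{recurrent set}, that is, the largest set in which every state has a successor. For a bounded loop, compactness gives $\nt(\Q)=\bigcap_k\pre^k(\Q)$.

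Variables range over the reals unless we say otherwise. Two rational polyhedra are equal iff they have the same rational points, so equality of iterates or of powers does not depend on the choice between $\R$ and $\rats$.

\subsection{Two Iterations}
\label{sec:iterations}

The \emph{backward iteration} is the sequence $\pre^k(\Q)$. The \emph{\mlrf\ iteration} is the sequence $F^k(\Q)$, where
\[
F(\Q)=\{(\vec x,\vec x')\in\Q\mid f(\vec x')\ge f(\vec x)\text{ for all }f\in\pre^1(\Q)^{\#}\}.
\]
An iteration \emph{stops} if two consecutive terms are equal. It is then constant from that point on. Algorithm~1 of~\cite{BDG} halts precisely when the \mlrf\ iteration stops.

We need two results of~\cite[Sections 3 and 5]{BDG}. First, $F^k(\Q)=\emptyset$ for some $k$ iff $\Q$ has a \mlrf. This is the only property of \mlrf s that we use. The second result concerns the \emph{displacement polyhedron} $\{(\vec x,\vec x'-\vec x)\mid(\vec x,\vec x')\in\Q\}$. If this polyhedron is a cone $\C$, then the displacement polyhedron of $F^k(\Q)$ is
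\begin{equation}
\label{eq:disp}
\{(\vec x,\vec y)\in\C\mid\vec y\in\pre^k(\C)\}.
\end{equation}

\section{From mortality to a single path}
\label{sec:construction}

A Turing machine is \emph{mortal} if it halts from every configuration, whatever its state and the contents of its two-way infinite tape. Hooper~\cite{Hooper} reduced the halting problem to mortality, which is thus $\Sigma^0_1$-hard. We assume that every instruction moves the head, and that there is at least one instruction.

For a polytope $\X\subseteq\R^{10}$, the \emph{shift loop} of $\X$ is
\[
\Q_\X=\{((w_0,\dots,w_8),(w_1,\dots,w_9))\mid(w_0,\dots,w_9)\in\X\}.
\]
It is bounded and has nine variables, one of them nondeterministic. Its infinite runs correspond to the \emph{admissible} sequences $w_0,w_1,\dots$, namely those in which every window $(w_t,\dots,w_{t+9})$ lies in $\X$. This section proves the following theorem.

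\begin{theorem}
\label{thm:main}
Given a Turing machine $M$, one can compute a rational polytope $\X$ with
\begin{equation}
\label{eq:box}
[-\tfrac12,1]\times[-1,1]^9\;\subseteq\;\X\;\subseteq\;[-1,1]^{10}
\end{equation}
such that its shift loop $\Q=\Q_\X$ has the following properties.
\begin{enumerate}
\item If $M$ is mortal, then $\Q^k=\nt(\Q)\times[-1,1]^9$ for all sufficiently large $k$.
\item If $M$ is not mortal, then neither $\nt(\Q)$ nor $\Q^+$ is semialgebraic.
\end{enumerate}
\end{theorem}

Intuitively, an admissible sequence is read in blocks of five numbers. The first is a marker, the next two encode a configuration of $M$, and the last two record the paths to be taken in the future. A marker equal to $-1$ demands that the next block follow without error, and a larger marker allows a proportional error. Every position is treated as a marker, but by~\eqref{eq:box} a nonnegative number demands nothing. Thus the data do not interfere with the markers.

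\subsection{The construction}

We begin with the usual encoding of a machine by affine maps of the plane, as in~\cite{BBKPT}. Given polytopes $\PP_0,\dots,\PP_{m-1}\subseteq[0,1]^2\times[0,1]^2$, called \emph{paths}, a \emph{schedule} is an infinite sequence $i_0,i_1,\dots$ for which there are points $\vec x_j$ with $(\vec x_j,\vec x_{j+1})\in\PP_{i_j}$ for all $j$.

\begin{lemma}
\label{lem:paths}
From $M$ one can compute a nonempty list of nonempty rational paths that has no schedule if $M$ is mortal, and uncountably many schedules otherwise.
\end{lemma}

\begin{proof}
Identify the states and tape symbols with distinct even numbers in $\{0,\dots,\gamma-2\}$, for a suitable integer $\gamma$, and let $\phi_\sigma(u)=(\sigma+u)/\gamma$. The intervals $\phi_\sigma([0,1])$ are pairwise disjoint. Consider an instruction that reads $\sigma$ in state $q$, writes $\tau$ and enters $q'$. If it moves right, it contributes the path
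\[
(u_1,\ \phi_q\phi_\sigma(u_2))\to(\phi_\tau(u_1),\ \phi_{q'}(u_2)).
\]
If it moves left, it contributes, for each tape symbol $\pi$, the path
\[
(\phi_\pi(u_1),\ \phi_q\phi_\sigma(u_2))\to(u_1,\ \phi_{q'}\phi_\pi\phi_\tau(u_2)).
\]
In both cases $(u_1,u_2)$ ranges over $[0,1]^2$. An infinite computation gives a schedule: the base-$\gamma$ digits of the first coordinate list the tape to the left of the head, and those of the second list the state and the rest of the tape.

Conversely, every $u\in[0,1]$ determines a finite or infinite word of tape symbols. If $u=\phi_\sigma(u')$ for a tape symbol $\sigma$ and $u'\in[0,1]$, the word is $\sigma$ followed by the word of $u'$. Otherwise it is empty. Decode a point $(u_1,\phi_q(u_2))$ as the state $q$ together with the words of $u_1$ and $u_2$. Each path changes this triple as $M$ does, and inspects only symbols that are present in the words. Given a schedule, we extend the two initial words arbitrarily to infinite ones and obtain a configuration from which $M$ does not halt.

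Finally, list every path twice, so that one schedule gives uncountably many.
\end{proof}

Next we add two variables $y$ and $z$. The intention is that the digits of $y$ list the schedule and that $z=y^2$. Put $\beta=8m$ and $d_i=8i$. For $\vec s=(\vec x,y,z)\in\R^4$, let $\widehat\PP_i$ be the set of pairs $(\vec s,\vec s')$ that satisfy
\begin{equation}
\label{eq:lift}
\begin{gathered}
(\vec x,\vec x')\in\PP_i,\qquad y',z'\in[0,1],\\
\beta y=d_i+y',\qquad \beta^2z=d_i^2+2d_iy'+z'.
\end{gathered}
\end{equation}
Since $d_i+1\le\beta$, this is a nonempty polytope in $[0,1]^8$.

\begin{definition}
A \emph{mixture} is a convex combination $(\vec s,\vec s')=\sum_i\theta_i(\vec s_i,\vec s_i')$ with $(\vec s_i,\vec s_i')\in\widehat\PP_i$. Its \emph{impurity} is $\iota=1-\max_i\theta_i$.
\end{definition}

A mixture of impurity zero belongs to one of the $\widehat\PP_i$. Define $\var(\vec s)=z-y^2$. The next lemma says that impurity is paid for out of this quantity.

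\begin{lemma}
\label{lem:var}
Every mixture satisfies $\var(\vec s')\le\beta^2\var(\vec s)-24\iota$.
\end{lemma}

\begin{proof}
Let $\bar d=\sum_i\theta_id_i$. By~\eqref{eq:lift} we have $\beta y=\bar d+y'$ and $\beta^2z=\sum_i\theta_i(d_i^2+2d_iy_i')+z'$. Therefore
\begin{align*}
\beta^2\var(\vec s)-\var(\vec s')
&=\sum_i\theta_i(d_i^2+2d_iy_i')-\bar d^{\,2}-2\bar dy'\\
&=\frac12\sum_{i,j}\theta_i\theta_j\bigl((d_i-d_j)^2+2(d_i-d_j)(y_i'-y_j')\bigr).
\end{align*}
For $i\ne j$ we have $|d_i-d_j|\ge8$ and $|y_i'-y_j'|\le1$, so the expression in parentheses is at least $48$. The total is thus at least $24(1-\sum_i\theta_i^2)\ge24\iota$.
\end{proof}

\begin{definition}
\label{def:X}
For $(w_0,\dots,w_9)\in[-1,1]^{10}$ write
\[
e=1+w_0,\quad\vec a=(w_1,\dots,w_4),\quad e'=1+w_5,\quad\vec a'=(w_6,\dots,w_9).
\]
The point belongs to $\X$ if there is a mixture $(\vec s,\vec s')$, of impurity $\iota$, such that
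\begin{align}
\|\vec a-\vec s\|\le4e,\qquad\|\vec a'-\vec s'\|&\le4e,\label{eq:data}\\
e'&\le4e+\iota.\label{eq:marker}
\end{align}
We call $e$ the \emph{tolerance}.
\end{definition}

The set $\X$ is a computable rational polytope. Indeed, take as extra variables the weights $\theta_i$ and the vectors $\vec p_i=\theta_i(\vec s_i,\vec s_i')$. If $\widehat\PP_i$ is specified by $A_i\vec p\le\vec c_i$, the condition on $\vec p_i$ is $A_i\vec p_i\le\theta_i\vec c_i$. This is correct for $\theta_i=0$ too, because $\widehat\PP_i$ is bounded and nonempty. Condition~\eqref{eq:marker} is the conjunction of $e'\le4e+1-\theta_i$ over all $i$. So all conditions are linear, and we can project the extra variables away. If $w_0\ge-\frac12$ then $4e\ge2$, and every mixture satisfies~\eqref{eq:data} and~\eqref{eq:marker}. This proves~\eqref{eq:box}.

For the rest of the section let $\Q=\Q_\X$. Given an admissible sequence, we write $e_t=1+w_t$ and $\vec a_t=(w_{t+1},\dots,w_{t+4})$. We also fix, for each $t$, a mixture that witnesses the window at $t$, and denote its impurity by $\iota_t$.

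\subsection{Runs that can be diverted}

We first show that any positive tolerance or impurity, however small, lets a sequence of blocks leave the simulation.

\begin{lemma}
\label{lem:escape}
Let $(w_t)$ be admissible. Suppose that every residue class modulo $5$ contains some $t\ge4$ with $e_t+\iota_t>0$. Then $((w_0,\dots,w_8),\vec 0)\in\Q^+$.
\end{lemma}

\begin{proof}
Define $\tilde w_t=w_t$ for $t\le8$ and, writing $\tilde e_t=1+\tilde w_t$,
\[
\tilde w_{t+5}=\max\bigl(w_{t+5},\ \min(0,\,4\tilde e_t+\iota_t-1)\bigr)\qquad(t\ge4).
\]
For every $t$, either $\tilde w_t=w_t$ or $w_t<\tilde w_t\le0$. Hence $\tilde e_t\ge e_t$, and $\tilde w_t$ is at least as close as $w_t$ to every number in $[0,1]$. The coordinates of mixtures lie in $[0,1]$, so the new sequence satisfies~\eqref{eq:data} with the same mixtures. It also satisfies~\eqref{eq:marker}, since
\[
\tilde e_{t+5}\le\max(e_{t+5},\,4\tilde e_t+\iota_t)=4\tilde e_t+\iota_t
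\]
for all $t\ge0$. Thus $(\tilde w_t)$ is admissible.

For $t\ge4$ we also have $\tilde e_{t+5}\ge\min(1,\,4\tilde e_t+\iota_t)$. By the assumption, in each residue class the tolerance becomes positive, then reaches $1$, and never drops below $1$ again. So there is $T$ with $\tilde w_t\ge0$ for all $t\ge T$. Keep the terms up to $\tilde w_{T+8}$ and replace all later ones by $0$. The windows that start before $T$ are unchanged, and the others lie in $\X$ by~\eqref{eq:box}. This gives a run to $\vec 0$.
\end{proof}

Let $Z=\{\vec x\mid(\vec x,\vec 0)\in\Q^+\}$. Since $\vec 0$ is a fixed point, $Z\subseteq\nt(\Q)$.

\begin{lemma}
\label{lem:Z}
The set $Z$ contains $\lambda\vec x$ for all $\vec x\in\nt(\Q)$ and $0\le\lambda<1$. If $M$ is mortal, then $Z=\nt(\Q)$.
\end{lemma}

\begin{proof}
Let $(w_t)$ be an admissible sequence that starts with $\vec x$. As $\X$ is convex and contains $\vec 0$, the sequence $(\lambda w_t)$ is admissible. All its tolerances are positive, so Lemma~\ref{lem:escape} applies to it.

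Suppose that the lemma does not apply to $(w_t)$ itself. Then $e_t=\iota_t=0$ for all $t\ge4$ in some residue class. By~\eqref{eq:data}, for each of these $t$ the pair $(\vec a_t,\vec a_{t+5})$ lies in some $\widehat\PP_i$. This gives a schedule, so $M$ is not mortal.
\end{proof}

A compactness argument turns this into a uniform bound.

\begin{lemma}
\label{lem:mortal}
If $M$ is mortal, then $\Q^k=\nt(\Q)\times[-1,1]^9$ for all sufficiently large $k$.
\end{lemma}

\begin{proof}
Write $D_k=\pre^k(\Q)$ and $G=[-\frac12,1]^9$. By~\eqref{eq:box}, a run that reaches $G$ can stay in $G$ forever by appending zeros, and $G\times[-1,1]^9\subseteq\Q^9$.

Let $\vec x\in\nt(\Q)$. By Lemma~\ref{lem:Z}, $(\vec x,\vec 0)\in\Q^{k}$ for some $k=k(\vec x)\ge1$. There is an open neighbourhood $O_{\vec x}$ of $\vec x$ such that
\[
\vec u\in O_{\vec x}\cap D_k\quad\Longrightarrow\quad2\vec u-\vec x\in D_k.
\]
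Indeed, the inequalities of the polyhedron $D_k$ that are tight at $\vec x$ hold at $2\vec u-\vec x$ because they hold at $\vec u$, and the others hold when $\vec u$ is close to $\vec x$. For such $\vec u$, choose $\vec v\in[-1,1]^9$ with $(2\vec u-\vec x,\vec v)\in\Q^k$. By convexity $(\vec u,\frac12\vec v)\in\Q^k$, and $\frac12\vec v\in G$. So every state of $O_{\vec x}\cap D_k$ reaches $G$ in $k$ steps.

Finitely many of the sets $O_{\vec x}$ cover the compact set $\nt(\Q)$. Let $O$ be their union. The sets $D_k\setminus O$, for $k\ge1$, are compact, decreasing, and have empty intersection. Hence $D_N\subseteq O$ for some $N$, which we take at least as large as the finitely many numbers $k(\vec x)$ involved. Every state of $D_N$ then reaches $G$ in at most $N$ steps. It follows that $D_N=\nt(\Q)$, and that $D_N\times[-1,1]^9\subseteq\Q^k$ for $k\ge N+9$. The reverse inclusion holds because $D_k\subseteq D_N$.
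\end{proof}

\subsection{Runs that cannot be diverted}

It remains to show that genuine computations are visible in $\nt(\Q)$. The point is that the tolerance earned by mixing is worth less than the price charged in Lemma~\ref{lem:var}. Define
\[
Y=\Bigl\{\,\sum_{j\ge0}d_{i_j}\beta^{-j-1}\ \Bigm|\ i_0,i_1,\dots\text{ is a schedule}\Bigr\}.
\]

\begin{lemma}
\label{lem:rigid}
$Y=\{w_3\mid(w_0,\dots,w_8)\in\nt(\Q),\ w_0=-1,\ w_4=w_3^2\}$.
\end{lemma}

\begin{proof}
Take a schedule, with its points $\vec x_j$, and let $y_j=\sum_{l\ge0}d_{i_{j+l}}\beta^{-l-1}\in[0,1]$. The points $\vec s_j=(\vec x_j,y_j,y_j^2)$ satisfy $(\vec s_j,\vec s_{j+1})\in\widehat\PP_{i_j}$. Concatenate the blocks $(-1,\vec s_j)$. A window that starts at a multiple of $5$ satisfies Definition~\ref{def:X} with $e=e'=\iota=0$. Every other window starts with a nonnegative number. So the sequence is admissible, and $y_0$ belongs to the right-hand side.

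For the converse, take any admissible sequence and put
\[
\Psi_t=\var(\vec a_t)+13e_t.
\]
On $[-1,1]^4$ we have $|\var(\vec a)-\var(\vec s)|\le3\|\vec a-\vec s\|$. Applying this to both parts of~\eqref{eq:data}, and using Lemma~\ref{lem:var}, we get
\[
\var(\vec a_{t+5})\le\beta^2\var(\vec a_t)+12(\beta^2+1)e_t-24\iota_t.
\]
By~\eqref{eq:marker}, $13e_{t+5}\le52e_t+13\iota_t$. Adding the two inequalities, and using $\beta^2\ge64$, gives
\begin{equation}
\label{eq:psi}
\Psi_{t+5}\le\beta^2\var(\vec a_t)+(12\beta^2+64)e_t-11\iota_t\le\beta^2\Psi_t-11\iota_t.
\end{equation}
The numbers $\Psi_t$ are bounded, so~\eqref{eq:psi} implies that none of them is negative.

Now suppose that $w_0=-1$ and $w_4=w_3^2$, that is, $e_0=\Psi_0=0$. By induction,~\eqref{eq:psi} gives $\Psi_{5j}=\iota_{5j}=0$ for all $j$, and then~\eqref{eq:marker} gives $e_{5j}=0$ for all $j$. Hence $(\vec a_{5j},\vec a_{5j+5})\in\widehat\PP_{i_j}$ for suitable indices $i_j$, which form a schedule. Iterating the equation $\beta y=d_i+y'$ shows that $w_3=\sum_jd_{i_j}\beta^{-j-1}\in Y$.
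\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first property is Lemma~\ref{lem:mortal}. Suppose that $M$ is not mortal. The elements of $Y$ have base-$\beta$ expansions in which all digits are multiples of $8$. So $Y$ contains no interval, and distinct schedules give distinct elements. By Lemma~\ref{lem:paths}, $Y$ is uncountable, and therefore it is not semialgebraic. By Lemma~\ref{lem:rigid}, neither is $\nt(\Q)$. By Lemma~\ref{lem:Z}, $\nt(\Q)$ is the closure of $Z$, which is a section of $\Q^+$. Hence $\Q^+$ is not semialgebraic either.
\end{proof}

\section{Undecidable problems}
\label{sec:consequences}

We now apply Theorem~\ref{thm:main} in three settings. In the proofs, $\X$ and $\Q$ are those constructed from $M$. In each setting the iterates are computable polyhedra, so stopping is a $\Sigma^0_1$ property and only hardness needs proof.

\subsection{Preconditions and transitive closures}

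\begin{theorem}
\label{thm:pre}
Consider bounded SLC loops with nine variables, one of them nondeterministic, over the reals or over the rationals.
\begin{enumerate}
\item It is $\Sigma^0_1$-complete to decide whether the backward iteration stops, and to decide whether $\Q^k=\Q^{k+1}$ for some $k$.
\item For each of $\nt(\Q)$ and $\Q^+$, it is undecidable whether the set is semilinear, and whether it is semialgebraic.
\end{enumerate}
Over the rationals, the second item asks whether the set consists of the rational points of a semilinear, respectively semialgebraic, set.
\end{theorem}

\begin{proof}
If $M$ is mortal, then the powers of $\Q$ are eventually constant. So the backward iteration stops, $\nt(\Q)$ is a rational polytope, and $\Q^+$ is a finite union of rational polytopes. If $M$ is not mortal, then these two sets are not semialgebraic. In particular the backward iteration does not stop, and no two consecutive powers are equal. This proves the real case, and the first item in both cases.

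For the rational case, note that a finite real run with rational endpoints can be replaced by a rational one, since it is a solution of a rational linear system. Hence the rational transitive closure is $\Q^+\cap\rats^{18}$, and the set of states with an infinite rational run lies between $Z\cap\rats^9$ and $\nt(\Q)\cap\rats^9$. If $M$ is mortal, both sets are therefore semilinear in the stated sense.

Conversely, suppose that one of them is semialgebraic in that sense. Then there is a semialgebraic set $S$ with
\[
Z\cap\rats^9\subseteq S\cap\rats^9\subseteq\nt(\Q).
\]
The second inclusion puts the interior of $S$ inside the closed set $\nt(\Q)$. The set $\nt(\Q)$ is convex and has $\vec 0$ as an interior point, and its interior lies in $Z$ by Lemma~\ref{lem:Z}. By the first inclusion, $S$ is dense in every open ball inside $\nt(\Q)$, so every such ball meets the interior of $S$. Thus $\nt(\Q)$ is the closure of the interior of $S$. It is then semialgebraic, and $M$ is mortal.
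\end{proof}

\subsection{The \mlrf\ iteration}

The displacement polyhedron lets us turn the backward iteration of one loop into the \mlrf\ iteration of another.

\begin{theorem}
\label{thm:F}
For real or rational SLC loops with ten variables, one of them nondeterministic, it is $\Sigma^0_1$-complete to decide whether the \mlrf\ iteration stops.
\end{theorem}

\begin{proof}
Since $\Q$ is a nonempty polytope,
\[
\C=\{((\mu,\mu\vec x),(\mu,\mu\vec x'))\mid\mu\ge0,\ (\vec x,\vec x')\in\Q\}
\]
is a rational polyhedral cone. Let $\widehat\Q$ be the loop whose displacement polyhedron is $\C$. Its variables are $\mu,v_0,\dots,v_8$, and its constraints include $\mu'=2\mu$ and $v_i'=v_i+v_{i+1}$ for $i<8$.

For $k\ge1$ the set $\pre^k(\C)$ is the cone over $\{1\}\times\pre^k(\Q)$. The polyhedron~\eqref{eq:disp} is determined by $\pre^k(\C)$, and its projection on the first component is $\pre^{k+1}(\C)$. Hence the sequence $F^k(\widehat\Q)$ is eventually constant iff the sequence $\pre^k(\Q)$ is, that is, iff $M$ is mortal.
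\end{proof}

The sufficient condition proposed in~\cite[Section 5]{BDG} is that $\C^k=\C^{k+1}$ for some $k$. For the cone above it is equivalent to $\Q^k=\Q^{k+1}$, so this condition is undecidable too.

The two outcomes of the algorithm are thus very different. When it finds a \mlrf, the number of rounds is bounded by a computable function of the size of the loop, because existence of a \mlrf\ is decidable. When it finds a recurrent set, Theorem~\ref{thm:F} shows that there is no computable bound.

\subsection{Controlled invariant sets}

Consider a system $\vec x'=A\vec x+\vec bu$ with $A\in\rats^{n\times n}$, $\vec b\in\rats^n$ and a scalar input $u\in[-1,1]$. It is \emph{controllable} if $\vec b,A\vec b,\dots,A^{n-1}\vec b$ span $\R^n$. For a polytope $S$ define
\[
\Omega_0=S,\qquad\Omega_{k+1}=\{\vec x\in S\mid A\vec x+\vec bu\in\Omega_k\text{ for some }u\in[-1,1]\}.
\]
The maximal controlled invariant subset of $S$ is $\Omega_\infty=\bigcap_k\Omega_k$. It is \emph{finitely determined} if it equals some $\Omega_k$.

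\begin{theorem}
\label{thm:control}
Fix any controllable rational pair $(A,\vec b)$ of dimension $n\ge10$. Given a rational polytope $S$ with the origin in its interior, it is $\Sigma^0_1$-complete to decide whether $\Omega_\infty$ is finitely determined. It is undecidable whether $\Omega_\infty$ is a polytope, and whether it is semialgebraic.
\end{theorem}

\begin{proof}
Choose rational coordinates that put the system in controllable canonical form. A step then shifts the coordinates by one place, and the new last coordinate is $u$ plus a linear function of the state. In these coordinates let
\[
S=\varepsilon\cdot([-1,1]^{n-10}\times\X).
\]
By~\eqref{eq:box} the origin is interior to $S$. The input used in a step is a fixed linear function of its two endpoints. We can therefore fix a rational $\varepsilon>0$ so small that every step between points of $[-\varepsilon,\varepsilon]^n$ has $|u|\le1$. The bound on the input then plays no role, and induction gives
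\[
\Omega_k=\varepsilon\cdot\bigl([-1,1]^{n-10}\times\{(w_0,\dots,w_9)\in\X\mid(w_1,\dots,w_9)\in\pre^k(\Q)\}\bigr).
\]
If $M$ is mortal, this sequence is eventually constant. Otherwise $\Omega_\infty$ is not semialgebraic, because its projection on $w_0,\dots,w_8$ is $\varepsilon\cdot\nt(\Q)$.
\end{proof}

\section{Loops for which stopping is decidable}
\label{sec:affine}

This section shows that the nondeterministic variable cannot be removed from our results on stopping. For an affine update, both iterations are governed by a cone of affine functions that is generated by finitely many orbits of a linear map. We first decide when such a cone is polyhedral.

\subsection{Cones generated by orbits}

Let $T$ be a linear map of a finite-dimensional real vector space $V$, and let $g_1,\dots,g_m\in V$. Let $K$ be the convex cone generated by all the vectors $T^jg_i$ with $j\ge0$; we do not take its closure. Let $K_k$ be generated by those with $j\le k$, and $K(I)$ by those with $i\in I$. Since $K_{k+1}=K_0+TK_k$, the cone $K$ is finitely generated iff $K_k=K_{k+1}$ for some $k$.

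We use the following observation twice. Suppose that $T$ is invertible, and let $L=K\cap-K$. Then $TL\subseteq L$, and so $TL=L$. Moreover, a sum of elements of $K$ lies in $L$ only if every summand does. Consequently
\begin{equation}
\label{eq:lin}
L=K(I)\quad\text{for }I=\{i\mid g_i\in L\}.
\end{equation}

\begin{lemma}
\label{lem:cone}
Given $T$ and $g_1,\dots,g_m$ with real algebraic entries, it is decidable whether $K$ is finitely generated.
\end{lemma}

\begin{proof}
The procedure is recursive in $\dim V$. Discard the $g_i$ that are zero, and answer yes if none is left.

\smallskip\noindent\emph{Step 1: normalization.}
Since $K=K_0+TK$, the cone $K$ is finitely generated iff $TK$ is. If $T$ is singular, recurse on $TV$ with the vectors $Tg_i$. So assume that $T$ is invertible. Replacing $T$ by $T^p$, and the $g_i$ by all $T^jg_i$ with $j<p$, does not change $K$. By a computable choice of $p$ we may thus assume that every eigenvalue $\lambda$ for which $\lambda/|\lambda|$ is a root of unity is positive.

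\smallskip\noindent\emph{Step 2: lines.}
For nonempty $I$ let $V(I)$ be the span of $K(I)$. We claim that $K(I)\ne V(I)$ iff there are a nonzero linear functional $\varphi$ on $V(I)$ and a number $\lambda>0$ with
\begin{equation}
\label{eq:eig}
\varphi T=\lambda\varphi,\qquad\varphi(g_i)\ge0\quad(i\in I).
\end{equation}
Such a $\varphi$ is nonnegative on $K(I)$, which gives one direction. Conversely, if $K(I)\ne V(I)$, then the functionals on $V(I)$ that are nonnegative on $K(I)$ form a nonzero closed cone without lines. This cone is preserved by the injective map $\varphi\mapsto\varphi T$. Brouwer's theorem, applied to a compact base of the cone, gives a solution of~\eqref{eq:eig}.

We test~\eqref{eq:eig} for every nonempty $I$. If $K(I)=V(I)$ for some $I$, then $K$ is finitely generated iff its image in $V/V(I)$ is, and we recurse. Otherwise $K$ contains no line, by~\eqref{eq:lin}.

\smallskip\noindent\emph{Step 3: limit directions.}
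Let $\rho_i>0$ be the largest modulus of a root of the minimal polynomial of $g_i$ under $T$. We claim that if $K$ is finitely generated, then $\rho_i$ is the only root of that modulus.

Let the columns of $E$ be nonzero generators of $K$. Then $TE=EP$ and $g_i=Eh$ for a nonnegative matrix $P$ and a nonnegative vector $h$. As $K$ contains no line, $\|Eu\|$ and $\|u\|$ agree up to constant factors for $u\ge0$. Restrict $P$ to the coordinates that are nonzero in some $P^kh$, which span an invariant subspace. Each of their unit vectors is bounded above by a multiple of some $P^kh$. So the spectral radius of the restriction is
\[
\limsup_k\|P^kh\|^{1/k}=\limsup_k\|T^kg_i\|^{1/k}=\rho_i.
\]
The characteristic polynomial of the restriction annihilates $h$, and hence $g_i$. By the Perron--Frobenius theorem~\cite{BP}, its roots of modulus $\rho_i$ are $\rho_i$ times roots of unity. The claim now follows from Step~1.

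Thus we answer no if for some $i$ there is another root of modulus $\rho_i$. Otherwise the Jordan form gives, for every $i$, an integer $r_i\ge0$ and an algebraic vector $v_i\ne0$ with
\begin{equation}
\label{eq:limit}
\frac{T^kg_i}{k^{r_i}\rho_i^k}\longrightarrow v_i,\qquad Tv_i=\rho_iv_i.
\end{equation}

\smallskip\noindent\emph{Step 4: a local criterion.}
We claim that $K$ is finitely generated iff for every $i$
\begin{enumerate}
\item[(a)] the image of $K$ in $V/\R v_i$ is finitely generated, and
\item[(b)] $v_i\in K$.
\end{enumerate}
Both conditions are necessary, the second because finitely generated cones are closed. If they hold, choose $N$ such that $v_i\in K_N$ and $K\subseteq K_N+\R v_i$ for all $i$. The inequalities of the polyhedral cone $K_N$ that are tight at $v_i$ then hold on all of $K$. By~\eqref{eq:limit}, its other inequalities hold at $T^kg_i$ for large $k$. So $K_N$ contains all but finitely many of the generators of $K$, which proves the claim.

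\smallskip\noindent\emph{Step 5: testing the criterion.}
Condition (a) is tested by recursion. Suppose that it holds, and write $v=v_i$ and $\rho=\rho_i$. We compute the image of $K$ in $V/\R v$ by iterating until it is stable. Let $W\subseteq V$ be the preimage of its largest linear subspace, and let $I=\{j\mid g_j\in W\}$. Then $TW=W$, and the observation leading to~\eqref{eq:lin}, applied in the quotient, gives
\[
K\cap W=K(I),\qquad K(I)+\R v=W.
\]
We claim that $v\notin K$ iff there is a linear functional $\varphi$ on $W$ with
\begin{equation}
\label{eq:sep}
\varphi T=\rho\varphi,\qquad\varphi(v)=-1,\qquad\varphi(g_j)\ge0\quad(j\in I).
\end{equation}
Such a $\varphi$ separates $v$ from $K(I)=K\cap W$. Conversely, suppose that $v\notin K(I)$. By separation there is a nonzero $\varphi$ on $W$ that is nonnegative on $K(I)$ and has $\varphi(v)\le0$. Equality is impossible, since $K(I)+\R v=W$. Hence the set $H$ of functionals that are nonnegative on $K(I)$ and equal $-1$ at $v$ is nonempty. It is closed and convex. It is also bounded: each $u\in W$ lies in $K(I)+tv$ for some $t$, so $\varphi(u)\ge-t$ for all $\varphi\in H$, and the same applies to $-u$. The map $\varphi\mapsto\varphi T/\rho$ preserves $H$, so it has a fixed point there, which solves~\eqref{eq:sep}. As~\eqref{eq:sep} is a linear system with algebraic coefficients, condition (b) is decidable.
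\end{proof}

\subsection{Loops with affine updates}

\begin{theorem}
\label{thm:affine}
For real or rational SLC loops with an affine update, and any number of variables, it is decidable whether the backward iteration stops, and whether the \mlrf\ iteration stops.
\end{theorem}

\begin{proof}
Let $V$ be the space of affine functions on $\R^n$. Let the $g_i$ be the constant $1$ and the rows of $\vec b-B\vec x$. For the backward iteration put $(Tf)(\vec x)=f(U\vec x+\vec c)$. For the \mlrf\ iteration put $(Tf)(\vec x)=f(U\vec x+\vec c)-f(\vec x)$. In both cases let $S_k$ be the polyhedron on which all functions of $K_k$ are nonnegative. If $S_k\ne\emptyset$, then $S_k^{\#}=K_k$ by Farkas' lemma.

In the first case $S_k=\pre^{k+1}(\Q)$. In the second case, induction on $k$ and the definition of $F$ show that $F^k(\Q)$ consists of the transitions that start in $S_k$. So in both cases the iteration stops iff some $S_k$ is empty or $K$ is finitely generated.

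The first alternative says that the lengths of runs have a uniform bound, or, respectively, that $\Q$ has a \mlrf. Both properties are decidable for real and rational SLC loops~\cite[Section 5]{ZZG}. The second alternative is decidable by Lemma~\ref{lem:cone}.
\end{proof}

\begin{example}
The following loop is one of the divergent examples of~\cite{BDG}:
\[
\while~(x_1+x_2\ge3)~\wdo~x_1'=3x_1-2,\ x_2'=2x_2.
\]
For the \mlrf\ iteration and $g=x_1+x_2-3$, we have $T^kg=2^k(x_1-1)+x_2$ for $k\ge1$. The limit direction $x_1-1$ is not in $K$, since every nonconstant element of $K$ has a positive coefficient of $x_2$. This explains the divergence. If we add $x_1\ge1$ to the guard, then $K=K_1$ and the iteration stops.
\end{example}

\begin{corol}
If the update is affine and $U$ has no real eigenvalue greater than $1$, then the \mlrf\ iteration stops.
\end{corol}

\begin{proof}
The eigenvalues of $T$ are $0$ and those of $U-I$, so none is positive. The map $T$ is invertible on $T^{n+1}V$, and~\eqref{eq:eig} has no solution there. Hence $T^{n+1}K$ is a linear subspace, and $K=K_n+T^{n+1}K$ is finitely generated.
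\end{proof}

This includes the affine loops with the finite-monoid property, one of the two classes for which the question is raised in~\cite[Section 4]{BDG}.

\section{Conclusions}
\label{sec:conc}

Over the reals and the rationals one can decide whether a SLC loop has an infinite run. We have shown that one cannot decide whether the set of all states with an infinite run has a description in linear or polynomial real arithmetic, nor whether the backward and \mlrf\ iterations stop. For stopping, the boundary in terms of nondeterminism is exact: the problem is decidable for affine updates, and undecidable with one nondeterministic variable.

We have not determined the smallest number of variables for which undecidability holds, and the case of two or three variables remains open. We also give no complexity bound for the procedure of Section~\ref{sec:affine}.

The closest positive results on loops are those of Karimov, Ouaknine and Worrell~\cite{KOW} and of Zhao, Zhao and Gan~\cite{ZZG}. In particular, every nonterminating real SLC loop has \emph{some} polyhedral recurrent set~\cite{KOW}, whereas our results concern the largest one. Exact preconditions are computed in~\cite{BIK} for octagonal and finite-monoid integer loops. The survey~\cite{survey} covers earlier work.

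In control theory, Gilbert and Tan~\cite{GilbertTan} gave sufficient conditions for finite determination in systems without inputs. Vidal et al.~\cite{Vidal} obtained decidability for single-input systems in canonical form when the input is unbounded and the state constraint is a box. By~\eqref{eq:box}, our constraint differs from a box only in a slab along one facet. Approximations of the maximal set are studied in~\cite{RT}. Fijalkow et al.~\cite{FOPSW} proved that reachability between given states is undecidable for nonconvex input sets, and at least as hard as the Positivity Problem for convex ones.

Several ingredients of our proofs have precedents. Blondel et al.~\cite{BBKPT} used Hooper's theorem for piecewise affine maps, and the description of mixtures is that of Balas~\cite{Balas}. Monniaux~\cite{Monniaux19} placed configurations on a parabola to keep convex combinations apart from them, using a quadratic guard; he later proved undecidability of the existence of polyhedral invariants for linear programs with branching~\cite{Monniaux26}. Inequality~\eqref{eq:psi} is in the spirit of the theorem of Boldrin and Montrucchio~\cite{BM}, by which strict concavity and heavy discounting can make an arbitrary smooth map optimal. In Section~\ref{sec:affine}, test~\eqref{eq:eig} is a form of the eigenvector criterion for controllability with positive inputs~\cite{EM}, and Dong~\cite{Dong} also factors lines out of cones generated by orbits. For a single orbit, spectral conditions for polyhedrality were given by Farina and Benvenuti~\cite{FB}.

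\end{document}
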